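# Optimal Rates for Decentralized Online Learning in Smooth General-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast players who receive noisy bandit feedback can converge to the Stackelberg equilibrium of a smooth general-sum game. The result covers hierarchies of any depth $D$ and rewards of any Hölder smoothness $\beta\ge2$, and it needs no global concavity. With one leader and one follower, the optimal mean squared error of the last iterate is $t^{-1/4}$ under Lipschitz gradients and $t^{-1/3}$ under Lipschitz Hessians. Cooperative and zero-sum games admit $t^{-1/2}$ at every depth. In general, each level of the hierarchy uses up one derivative, and once the derivatives run out, each further level halves the exponent. The sample complexity is therefore doubly exponential in the depth. Our upper bounds are attained by decentralized learners. The matching lower bounds hold for centralized learners, in every neighborhood of a generic game in the class. We also find the exact trade-off between the regrets of the first and last player, and the optimal rates under gradient feedback.

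## 1 Introduction

A government sets tax rates before households decide how much to work. A seller posts reserve prices before buyers bid, and a manufacturer prices its goods before distributors and retailers do. These are Stackelberg games: a *leader* moves first and one or more *followers* respond in turn. They are usually *general-sum*, since the players' interests are neither identical nor opposed.

Yu and Chen (2024) ask whether the equilibrium of such a game can be reached by *decentralized* players who learn *online* from their own noisy rewards. They prove last-iterate convergence in finite two-player games, and argue that the general-sum case is harder than the cooperative and zero-sum cases studied earlier. Their guarantees depend on reward gaps, and in finite games some such dependence is unavoidable (Bai et al., 2021; Donahue et al., 2024). Taxes and prices, however, are continuous and have no gaps. We ask how much harder general-sum learning is in this setting, and how much of the difficulty comes from decentralization.

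An example shows where the difficulty lies. The leader picks $x$, the follower picks $y$, and their rewards are
$$\mu_l=-x^2/2+y,\qquad \mu_f=-y^2/2+\theta xy .$$
The follower's best response is $y=\theta x$, so the leader should play $x=\theta$. The sign of $\theta$ is visible only through the product $xy$, so nothing is learned unless both players move away from the origin together. If only third derivatives are bounded, the term $\theta xy$ can be switched off beyond a distance of order $|\theta|$. The signal then has size $|\theta|^3$ and takes $\theta^{-6}$ rounds to detect. This suggests a squared error of $t^{-1/3}$.

We prove that this rate is exact, and we find the rate for every depth and smoothness. For $D$ players, define
$$s_{D+1}=\beta,\qquad s_d=\max\{s_{d+1}-1,\ s_{d+1}/2\},\qquad \alpha=\frac{s_1}{\beta+\max\{s_1-1,0\}}. \tag{1}$$
**The optimal last-iterate rate is $t^{-\alpha}$, and the sample complexity of locating the equilibrium within distance $\varepsilon$ is $\Theta(\varepsilon^{-2\beta/s_1})$.**

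For $\beta\ge D+1$ this gives $\alpha=\frac{\beta-D}{2\beta-D-1}$. For integers $\beta\le D+1$ it gives $\alpha=1/(\beta\,2^{D+1-\beta})$. With Lipschitz gradients the sample complexity is $\varepsilon^{-2^{D+1}}$, even when all actions are scalar.

| | $\beta=2$ | $\beta=3$ | $\beta=4$ | $\beta=5$ |
|---|---|---|---|---|
| Cooperative or zero-sum, any $D$ | 1/2 | 1/2 | 1/2 | 1/2 |
| General-sum, $D=2$ | 1/4 | 1/3 | 2/5 | 3/7 |
| General-sum, $D=3$ | 1/8 | 1/6 | 1/4 | 1/3 |
| General-sum, $D=4$ | 1/16 | 1/12 | 1/8 | 1/5 |

*Table 1: Exponents of the last-iterate mean squared error.*

In the **limited information** setting, nobody sees a later player's action or another player's reward. We give an algorithm that attains these rates there (Theorem 1). In the **full side information** setting, one controller sees and chooses everything. We show that it can do no better (Theorem 2). Decentralization thus costs only a constant factor, while the general-sum structure changes the exponent.

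Two further results use the same tools. A follower that insists on low regret slows the leader down, and we determine by how much (Theorem 3). Noisy gradients improve the rate but do not close the gap to single-player optimization (Theorem 4).

## 2 Related Work

**Bandit learning in simultaneous games.** For one player, finite-difference ascent goes back to Kiefer and Wolfowitz (1952), and higher-order differences to Fabian (1967). Polyak and Tsybakov (1990) found the optimal estimation rate, and Shamir (2013) showed that $\sqrt T$ regret is unavoidable. Formula (1) reduces to these rates when $D=1$. In strongly monotone simultaneous games, the last-iterate rate $t^{-1/3}$ of Bravo et al. (2018) was later improved to $t^{-1/2}$ (Ba et al., 2025). Our lower bound rules out such an improvement for Stackelberg equilibria.

**Learning in Stackelberg games.** Kao et al. (2022) treat finite cooperative games, and Yu and Chen (2024) treat finite general-sum games. Donahue et al. (2024) obtain $T^{2/3}$ regret in finite games for benchmarks that tolerate errors by the follower. In continuous games, Fiez et al. (2020) give the leader the follower's second derivatives. Zrnic et al. (2021) and Maheshwari et al. (2023) let a derivative-free leader wait while its followers adapt. Our algorithm takes its nested structure from these two works and its difference formulas from Fabian. To our knowledge, the optimal rate when all players learn from noisy rewards was unknown, even for $D=2$.

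**Bilevel and multilevel optimization.** Aghasi and Ghadimi (2024) give zeroth-order upper bounds. For stochastic first-order methods, Kwon et al. (2024) prove lower bounds with oracles that are reliable only near the follower's optimum, and Chen et al. (2025) exploit higher smoothness. Sato et al. (2021) handle many levels with exact derivatives. Doubly exponential dependence on depth is known for particular tree-search algorithms (Orseau and Munos, 2024), whereas our bound applies to every algorithm. Its proof is a classical two-point test. The new ingredient is a multiscale perturbation that keeps its form under backward induction.

**Follower manipulation.** A patient player can try to steer a learning opponent (Deng et al., 2019; Brown et al., 2023; Yu and Chen, 2024; Zhang et al., 2025). Our followers are myopic: they aim to learn their best responses.

## 3 Preliminary

There are $D\ge2$ players, each with action set $\mathcal X=[-1,1]^p$. Player $d$ has mean reward $\mu_d:\mathcal X^D\to\mathbb R$, and player 1 is the leader. For a profile $x$, write $x_{<d}=(x_1,\dots,x_{d-1})$.

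Let $z_d(x_{\le d})$ be the full profile obtained when all players after $d$ best respond. Formally, $z_D(x)=x$, and backward induction defines
$$V_d=\mu_d\circ z_d,\qquad b_d(x_{<d})=\arg\max_{y\in\mathcal X}V_d(x_{<d},y),\qquad z_{d-1}(x_{<d})=z_d\big(x_{<d},b_d(x_{<d})\big).$$
The Stackelberg equilibrium is $x^{se}=z_0$.

The Hölder norm $\|\cdot\|_{\mathcal H^s}$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the Hölder constants of exponent $s+1-\lceil s\rceil$ of the highest ones. Thus $\mathcal H^2$ means a Lipschitz gradient and $\mathcal H^3$ a Lipschitz Hessian.

For $\beta\ge2$ and $0<\lambda\le1\le L$, the class $\mathcal G(\beta,\lambda,L)$ consists of the games that satisfy the following for every $d$.

- **(A1)** $\|\mu_d\|_{\mathcal H^\beta}\le L$.
- **(A2)** For every $x_{<d}$, the function $V=V_d(x_{<d},\cdot)$ has an $L$-Lipschitz gradient. Its maximizer $b$ satisfies $V(b)-V(y)\ge\frac\lambda2|y-b|^2$ on $\mathcal X$. The ball $B(b,\lambda)$ lies in $\mathcal X$, and $V$ is $\lambda$-strongly concave on that ball.
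- **(A3)** The map $b_d$ is $L$-Lipschitz.

These conditions are a continuous analogue of unique best responses. By compactness and the implicit function theorem, they hold for some $\lambda,L$ in every $C^\infty$ game whose best responses are unique, interior and nondegenerate.

Round $t$ proceeds as follows.

- The players move in order. Player $d$ observes $x^t_{<d}$ and plays $x^t_d$.
- Player $d$ receives $\mu_d(x^t)$ plus centered $1$-sub-Gaussian noise. The noise is drawn afresh from a law that depends only on $x^t$.

We compare two information settings.

- **Limited information.** Players observe nothing else. They share a clock and know $(D,p,\beta,\lambda,L)$.
- **Full side information.** One controller chooses all actions and observes all rewards.

Let $\Delta_d(x)=|x_d-b_d(x_{<d})|$. The regret of player $d$ evaluates its actions against best-responding successors:
$$\mathcal R_d(T)=\sum_{t\le T}\mathbb E\big[V_d(x^t_{<d},b_d(x^t_{<d}))-V_d(x^t_{\le d})\big].$$
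By (A2), the quantity in brackets lies between $\frac\lambda2\Delta_d(x^t)^2$ and $\frac L2\Delta_d(x^t)^2$.

Besides the exponents in (1), we use
$$w_d=\min\{1,s_d\}=s_{d+1}-s_d,\qquad \gamma=\beta+s_1-w_1,\qquad \rho^*=\frac{\beta-1}{\gamma}.$$
Then $\alpha=s_1/\gamma$, $s_1<\dots<s_D=\beta-1$, $w_D=1$ and $\rho^*\ge1/2$. Constants $C$ may depend on $(D,p,\beta,\lambda,L)$ but never on time.

## 4 Myopic followers with limited information

### 4.1 Algorithm for the players

A player can evaluate an action only after its successors have learned to respond to it. We call the resulting algorithm NFD, for nested finite differences. At precision level $i$, player $d$ probes at distance about $2^{-iw_d}$ and reaches accuracy about $2^{-is_d}$.

Fix the following objects.

- Let $\ell=\lceil\beta\rceil-1$. Choose weights with $\sum_{m=0}^{\ell}c_mP(m)=P'(0)$ for all polynomials $P$ of degree at most $\ell$.
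- Let $\eta_{d,i}=\frac{\lambda}{4\ell}2^{-iw_d}$ and $n_i=\lceil4^{\beta i}\rceil$.
- Choose an integer $M\ge1$ with $(1-\lambda^2/L^2)^{M/2}\le2^{-\beta}$.
- Let $\mathcal X'=[-1+\lambda/4,1-\lambda/4]^p$. Let $\mathcal N\subset\mathcal X'$ be a finite grid that covers $\mathcal X'$ with radius $\lambda^{3/2}/(6\sqrt L)$.

To **evaluate $y$ at level $i$**, player $d$ plays $y$ while its successors run $\mathrm{Search}_{d+1}(i)$, defined below. It then plays $y$ for $n_i$ more rounds while they play their outputs. The evaluation is its average reward over those $n_i$ rounds. The call $\mathrm{Search}_{D+1}$ does nothing.

> **Algorithm 1: $\mathrm{Search}_d(j)$**, run while $x_{<d}$ is held fixed.
>
> 1. Evaluate every point of $\mathcal N$ at level $\lceil j/2\rceil$. Let $y$ be the best point, and set $K=B(y,\lambda/4)\cap\mathcal X'$.
> 2. For $i=1,\dots,j$, do the following $M$ times.
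>    - For each coordinate vector $\mathbf e_a$ and each $0\le m\le\ell$, evaluate $y+m\eta_{d,i}\mathbf e_a$ at level $i$, obtaining $\hat V_{a,m}$.
>    - Set $\hat g_a=\eta_{d,i}^{-1}\sum_mc_m\hat V_{a,m}$. Replace $y$ by the projection of $y+\lambda L^{-2}\hat g$ onto $K$.
> 3. Output $\hat x_d=y$. Play it while the successors run $\mathrm{Search}_{d+1}(j)$ to obtain their own outputs.

The schedule of a search is deterministic, so every player can follow it once its start is known. The leader randomizes that start, which spreads the cost of exploration over all rounds.

> **Algorithm 2: $\mathrm{NFD}(\rho)$**, for $\rho\in[1/2,\rho^*]$.
>
> Each player keeps a standing action, initially $0$, and plays it by default. Epoch $k=1,2,\dots$ has $2N$ rounds, where $N=2^k$. Its level is $j_k=\lfloor\rho k/(2\beta-2)\rfloor-j_0$. If $j_k\ge1$:
>
> 1. The leader privately draws $\tau$ uniformly from $\{2,\dots,N+1\}$. In round $\tau$ of the epoch it deviates from its standing action.
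> 2. The others observe the deviation. From the next round, all players run $\mathrm{Search}_1(j_k)$.
> 3. The outputs become the standing actions of the next epoch.

The constant $j_0$ is chosen so that each search takes fewer than $N$ rounds.

### 4.2 Last-iterate convergence of NFD

**Theorem 1** [Last-iterate convergence under limited information]. *In every game of $\mathcal G(\beta,\lambda,L)$, the algorithm $\mathrm{NFD}(\rho^*)$ satisfies, for all $t$, $T$ and $d$,*
$$\mathbb E|x^t-x^{se}|^2\le Ct^{-\alpha},\qquad \mathcal R_d(T)\le CT^{1-\alpha}.$$
*For $\varepsilon\le1$, a single search returns $\hat x$ with $\mathbb E|\hat x-x^{se}|^2\le\varepsilon^2$ within $C\varepsilon^{-2\beta/s_1}$ rounds.*

The proof is in Appendix A.1. Accuracy is lost at each level because a successor's error has a first-order effect on its predecessor's reward. When interests are identical or opposed, the effect is of second order and nothing is lost.

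**Proposition 1** [Cooperative and zero-sum games]. *Consider a game in $\mathcal G(2,\lambda,L)$ with $\mu_d=\pm\mu_1$ for every $d$. Run NFD with $\beta=2$, $\rho=1/2$ and $s_d=w_d=1$ for all $d\le D$. Then $\mathbb E|x^t-x^{se}|^2\le Ct^{-1/2}$.*

The proof is in Appendix A.2.

## 5 Players with full side information

We now show that these first-order effects force the slow rate. Call a $C^\infty$ game in $\mathcal G(\beta,\lambda,L)$ *coupled* if
$$g_d:=\nabla_{x_d}(\mu_{d-1}\circ z_d)(x^{se}_{\le d})\ne0\qquad\text{for } d=2,\dots,D.$$
For two players, this says that the leader is not indifferent, to first order, to the follower's action at equilibrium.

The condition is generic. It is open, and it can be enforced by adding to $\mu_{d-1}$ an arbitrarily small linear function of $x_d-b_d(x_{<d})$, which changes no best response.

Fix a coupled game $\mu^0$ and $\delta>0$. Let $\mathcal U$ be the set of games in $\mathcal G(\beta,\lambda/2,2L)$ that differ from $\mu^0$ only in $\mu_D$, and by at most $\delta$ in $\mathcal H^\beta$. In all lower bounds the noises are independent standard Gaussians, and constants may depend on $\mu^0$ and $\delta$.

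**Theorem 2** [Lower bound under full side information]. *There is $c_0>0$ such that, for all large $T$, every controller satisfies*
$$\sup_{\mathcal U}\mathcal R_1(T)\ge c_0T^{1-\alpha}.$$
*Every estimate $\hat x$ formed after $T$ rounds satisfies $\sup_{\mathcal U}\mathbb E|\hat x-x^{se}|^2\ge c_0T^{-s_1/\beta}$.*

The proof is in Appendix B. Since $\mathcal R_1(T)\le\frac L2\sum_t\mathbb E|x^t-x^{se}|^2$, no procedure has last-iterate error $o(t^{-\alpha})$ uniformly on $\mathcal U$. The last-iterate rate and the sample complexity in Theorem 1 are therefore tight, with no logarithmic gap. This remains true when every reward function but the last is known exactly.

## 6 Low-regret followers and gradient feedback

### 6.1 A follower that protects its own regret

Part of the last player's exploration serves only its predecessors. A self-interested follower may refuse to pay for it.

**Theorem 3** [Regret trade-off]. *Let $\rho\in[1/2,\rho^*]$. On $\mathcal G(\beta,\lambda,L)$, the algorithm $\mathrm{NFD}(\rho)$ has*
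$$\mathcal R_D(T)=O(T^{\rho}),\qquad \mathcal R_1(T)=O\big(T^{1-\rho s_1/(\beta-1)}\big).$$
*Conversely, every controller with $\sup_{\mathcal U}\mathcal R_D(T)=O(T^\rho)$ has $\sup_{\mathcal U}\mathcal R_1(T)=\Omega\big(T^{1-\rho s_1/(\beta-1)}\big)$.*

For two players and Lipschitz Hessians, the frontier is $\mathcal R_1^2\mathcal R_2\asymp T^2$. Both players can have regret $T^{2/3}$. A follower that insists on $\sqrt T$ forces $T^{3/4}$ on the leader.

### 6.2 Players with noisy gradients

Suppose that player $d$ also observes $\nabla\mu_d(x^t)$, with noise of the same kind in each coordinate.

**Theorem 4** [Optimal rates under gradient feedback]. *A decentralized algorithm has last-iterate mean squared error $O(t^{-s_1/(\gamma-1)})$ and sample complexity $O(\varepsilon^{-2(\beta-1)/s_1})$ on $\mathcal G(\beta,\lambda,L)$. Conversely, every controller and every estimate formed after $T$ rounds satisfy*
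$$\sup_{\mathcal U}\frac1T\sum_{t\le T}\mathbb E|x^t-x^{se}|^2=\Omega\big(T^{-s_1/(\gamma-1)}\big),\qquad \sup_{\mathcal U}\mathbb E|\hat x-x^{se}|^2=\Omega\big(T^{-s_1/(\beta-1)}\big).$$

For $D=2$ the last-iterate rate is $t^{-1/2}$ for every $\beta$. With Lipschitz Hessians, a bilevel problem takes $\Theta(\varepsilon^{-4})$ stochastic gradients, against $\Theta(\varepsilon^{-2})$ for a single strongly concave objective. The proofs of Theorems 3 and 4 are in Appendix C.

## 7 Conclusion

We found the optimal rates of last-iterate convergence in smooth general-sum Stackelberg games of any depth. They are strictly slower than in cooperative and zero-sum games, and decentralized players attain them. Our algorithm needs a common clock and the parameters of the class, and its grid makes the constants exponential in the dimension. The optimal dependence on dimension, discontinuous best responses and manipulative followers are not covered.

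## Appendix A: Proofs for Section 4

### A.1 Proof for Theorem 1

By (A3), every $z_e$ is Lipschitz. Hence $|z_e(x_{\le e})-z_{e-1}(x_{<e})|\le C\Delta_e(x)$, and telescoping gives
$$|x-z_d(x_{\le d})|\le C\sum_{e>d}\Delta_e(x),\qquad 0\le d\le D. \tag{2}$$
The theorem rests on two lemmas.

**Lemma 1.** *If $s_{d+1}>2$, then $\|V_d\|_{\mathcal H^{s_{d+1}}}\le C$.*

*Proof.* Hölder classes of order at least one are closed under composition, with control of the norms. It therefore suffices to bound $z_d$ in $\mathcal H^{s_{d+1}}$. We use downward induction, starting from the identity map $z_D$.

Suppose that $z_e$, and hence $V_e$, is bounded in $\mathcal H^s$, where $s=s_{e+1}>2$. The best response solves $\nabla_eV_e=0$, and $\nabla_e^2V_e\preceq-\lambda I$ there. By the implicit function theorem,
$$\partial b_e=-\big[(\nabla_e^2V_e)^{-1}\nabla_{<e}\nabla_eV_e\big](x_{<e},b_e).$$
The second derivatives in this formula are bounded in $\mathcal H^{s-2}$, and the inverse has norm at most $1/\lambda$. Repeated differentiation bounds $b_e$ in $\mathcal H^{s-1}=\mathcal H^{s_e}$. The same bound follows for $z_{e-1}=z_e(\cdot,b_e)$. ∎

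**Lemma 2.** *Let $e\ge d$ and $q\ge2$. Conditionally on any history at which $\mathrm{Search}_d(j)$ starts:*

*(a) it lasts a deterministic number of rounds, at most $C4^{\beta j}$;*

*(b) its final profile $\hat x$ satisfies $\|\Delta_e(\hat x)\|_{L^q}\le C_q2^{-js_e}$;*

*(c) the sum of $\mathbb E\,\Delta_e(x^t)^2$ over its rounds is at most $C4^{j(\beta-w_e)}$.*

*Proof.* We use downward induction on $d$, for all $q$ at once. There is nothing to prove for $d=D+1$.

At each level $i\le j$, the search makes a bounded number of calls to $\mathrm{Search}_{d+1}(i)$, each followed by at most $n_i$ rounds. Summing a geometric series gives (a).

*Evaluation error.* Write $V=V_d(x_{<d},\cdot)$ and let $b$ be its maximizer. Consider an evaluation $\hat V$ of $y$ at level $i$. By (2) and the induction hypothesis, the profile played while averaging is within $C_q2^{-is_{d+1}}$ of $z_d(x_{<d},y)$ in $L^q$. The averaged noise has norm at most $C_qn_i^{-1/2}\le C_q2^{-i\beta}$. Since $\mu_d$ is Lipschitz and $s_{d+1}\le\beta$, conditionally on the start of the evaluation,
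$$\|\hat V-V(y)\|_{L^q}\le C_q2^{-is_{d+1}}. \tag{3}$$

*Step 1.* By (A2), some grid point loses at most $\lambda^3/64$ against $b$. Every point farther than $\lambda/4$ from $b$ loses at least $\lambda^3/32$. Say that the step *fails* if it selects such a point. Failure requires an evaluation error of at least $\lambda^3/128$. Markov's inequality, applied to a sufficiently high moment in (3), gives
$$\mathbb P(\text{failure})\le C_q2^{-q\beta j}. \tag{4}$$
If the step does not fail, then $b\in K\subset B(b,\lambda)$. All probes lie in $\mathcal X$ in either case.

*Step 2.* Let $\nu=\max\{2,s_{d+1}\}$. By Lemma 1 or (A2), the Taylor polynomial of $V$ of degree $\lceil\nu\rceil-1\le\ell$ has remainder at most $C\eta^\nu$ at distance $\eta$. The difference formula is exact on that polynomial. With (3), this gives
$$\|\hat g-\nabla V(y)\|_{L^q}\le C_q\big(\eta_{d,i}^{\nu-1}+2^{-is_{d+1}}/\eta_{d,i}\big)\le C_q2^{-is_d}. \tag{5}$$
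The last step uses $w_d(\nu-1)=s_d=s_{d+1}-w_d$.

Condition on an outcome of Step 1 that is not a failure. For $y\in K$ we have $\langle\nabla V(y),b-y\rangle\ge\lambda|y-b|^2$ and $|\nabla V(y)|\le L|y-b|$. Hence
$$|y+\lambda L^{-2}\nabla V(y)-b|\le(1-\lambda^2/L^2)^{1/2}|y-b|.$$
Projection onto $K$ does not increase the distance to $b$. Let $E_i$ be the $L^q$ norm of $y-b$ after level $i$. Minkowski's inequality, (5) and the choice of $M$ give
$$E_i\le2^{-\beta}E_{i-1}+C_q2^{-is_d}.$$
Since $s_d\le\beta-1$, it follows that $E_i\le C_q2^{-is_d}$. A bound of the same form holds for every iterate within level $i$. By (4) and the boundedness of $\mathcal X$, these bounds also hold without the conditioning.

This proves (b) for $e=d$. For $e>d$, apply the induction hypothesis to the call in Step 3.

*Cost.* First let $e=d$.

- Step 1 lasts at most $C4^{\beta j/2}\le C4^{j(\beta-w_d)}$ rounds, each of bounded cost.
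- Level $i$ of Step 2 lasts at most $C4^{\beta i}$ rounds, each costing at most $C(4^{-iw_d}+4^{-is_d})\le C4^{-iw_d}$.
- Step 3 costs at most $C4^{j(\beta-s_d)}$.

Now let $e>d$. Each call at level $i$ costs at most $C4^{i(\beta-w_e)}$ by induction. The averaging rounds that follow it cost at most $Cn_i4^{-is_e}$.

In both cases the sum over levels is geometric, because $\beta-w_e\ge1$. This proves (c). ∎

**Proof of Theorem 1.** We treat every $\rho\in[1/2,\rho^*]$. Since $\rho\beta/(\beta-1)\le\beta/\gamma\le1$, the search in epoch $k$ takes at most $C4^{-\beta j_0}N$ rounds. This is less than $N$ for a large constant $j_0$. The initial epochs without a search affect only the constants.

Fix a round $t$ in epoch $k$, and put $J=4^{j_k}$. Then $t\asymp N$ and $J\asymp N^{\rho/(\beta-1)}$. By Lemma 2(b) for the previous epoch, the standing profile has $\mathbb E\Delta_e^2\le CJ^{-s_e}$.

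The law of the search does not depend on $\tau$. Each of its rounds falls at time $t$ with probability at most $1/N$, and so does the leader's signal. Lemma 2(c) therefore gives
$$\mathbb E\,\Delta_e(x^t)^2\le C\big(J^{-s_e}+J^{\beta-w_e}/N\big). \tag{6}$$
The right side is largest for $e=1$. In that case the ratio of its second term to its first is $J^\gamma/N\le C$, because $\rho\le\rho^*$. By (2) with $d=0$,
$$\mathbb E|x^t-x^{se}|^2\le C\sum_e\mathbb E\,\Delta_e(x^t)^2\le Ct^{-\rho s_1/(\beta-1)}. \tag{7}$$
For $\rho=\rho^*$ the exponent is $\alpha$. Summing over $t$ bounds the regrets.

For the sample complexity, choose $j$ with $2^{-js_1}$ a small constant multiple of $\varepsilon$, and apply (2) and Lemma 2(a,b). ∎

### A.2 Proof for Proposition 1

When $\mu_d=\pm\mu_e$, we have
$$\big|\mu_d(z_e(x_{\le e}))-\mu_d(z_{e-1}(x_{<e}))\big|=V_e(x_{<e},b_e)-V_e(x_{\le e})\le\tfrac L2\Delta_e(x)^2 .$$
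Telescoping gives $|\mu_d(x)-V_d(x_{\le d})|\le\frac L2\sum_{e>d}\Delta_e(x)^2$.

Repeat the induction of Lemma 2 with $s_e=w_e=1$. Its hypothesis (b) in $L^{2q}$ now bounds the error in (3) by $C_q4^{-i}$. Taking $\nu=2$ then bounds the error in (5) by $C_q2^{-i}$. The rest of the lemma is unchanged. Finally, (6) becomes $C(J^{-1}+J/N)$ with $J\asymp\sqrt N$. ∎

## Appendix B: Proof for Section 5

### B.1 Two nearby games

**Coordinates.** The best responses $b^0_d$ of the base game are $C^\infty$. Use the coordinates $u_d=x_d-b_d^0(x_{<d})$. This triangular change of variables and its inverse have bounded derivatives of every order. At a fixed history it only translates the mover's action, so it preserves (A2).

In these coordinates all base best responses are zero. Thus
$$V_d^0(u_{\le d})=\mu_d^0(u_{\le d},0),\qquad \nabla_dV_d^0(u_{<d},0)=0,\qquad g_d=\nabla_d\,\mu^0_{d-1}(0).$$
Put $H_d=-\nabla_d^2V_d^0(0)\succ0$, and let $g_1$ be any nonzero vector. Define
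$$\kappa_D=1,\qquad \kappa_{d-1}=\kappa_d\langle g_d,H_d^{-1}g_d\rangle .$$
These numbers are positive because the game is coupled.

**Perturbation.** Choose smooth functions $\phi_d$ supported in $B(0,2)$, with $\phi_d(v)=\langle g_d,v\rangle$ on $B(0,1)$. For small $c,h>0$, set
$$h_d=h^{w_d},\qquad \epsilon_d=c\,h^{s_d},\qquad v_d=u_d/h_d .$$
These scales satisfy
$$\epsilon_{d+1}=\epsilon_dh_d,\qquad \epsilon_d\le c\,h_d,\qquad h_1\ge\dots\ge h_D=h. \tag{8}$$
For $\sigma=\pm1$, the game $\mu^\sigma$ is obtained by replacing $\mu_D^0$ with $\mu_D^0+\sigma\pi$, where
$$\pi(u)=c\,h^\beta\prod_{d=1}^D\phi_d(v_d).$$

**Lemma 3.** *Fix $c$ small enough. For all sufficiently small $h$, both games lie in $\mathcal U$. In the coordinates $u$, player $d$'s best responses have norm at most $C\epsilon_d$. The leader's equilibrium action is $\epsilon_1(\sigma\kappa_1H_1^{-1}g_1+o(1))$ as $h\to0$.*

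*Proof.* Derivatives of $\pi$ of order $m$ are $O(c\,h^{\beta-m})$. Interpolating between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ gives $\|\pi\|_{\mathcal H^\beta}\le Cc$. For small $c$, this gives (A1) and distance at most $\delta$ from $\mu^0$.

Say that a function converges *smoothly* if it and each of its derivatives converge uniformly as $h\to0$. We prove by downward induction that
$$V_d^\sigma=V_d^0+\epsilon_{d+1}P_d(v_{\le d}),\qquad P_d\to\sigma\kappa_d\prod_{i\le d}\phi_i\ \text{ smoothly}, \tag{9}$$
where $P_d$ vanishes if some $|v_i|>2$. This holds by definition for $d=D$. Assume it for $d$. The limit does not involve $c$, so the constants below are independent of $c$ once $h$ is small.

*Regularity of player $d$'s problem.* As a function of $u_d$, the perturbation in (9) has value $O(\epsilon_{d+1})$, gradient $O(\epsilon_d)$ and Hessian $O(c)$, by (8). Hence $V_d^\sigma(u_{<d},\cdot)$ has a $2L$-Lipschitz gradient and is $\lambda/2$-strongly concave on $B(0,\lambda)$.

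Outside this ball, the base function lies at least $\frac\lambda2|u_d|^2\ge\lambda^3/2$ below its maximum, while the perturbation is $o(1)$. The maximizer is therefore unique, nondegenerate and inside the ball. By strong concavity its norm is at most $C\epsilon_d$.

The growth condition with parameter $\lambda/2$ holds inside the ball by strong concavity, and outside it by the comparison just made. This proves (A2).

*Shape of the best response.* Write the maximizer as $\epsilon_dY_d(v_{<d})$. The function $Y_d$ is smooth, is bounded by $C$, and vanishes if some $|v_i|>2$. Dividing the first-order condition by $\epsilon_d$ shows that $Y_d$ solves $G_h(v_{<d},Y)=0$, where
$$G_h=\int_0^1\nabla_d^2V_d^0(u_{<d},\theta\epsilon_dY)\,Y\,d\theta+(\nabla_dP_d)\Big(v_{<d},\frac{\epsilon_d}{h_d}Y\Big).$$
For $|Y|\le C$, the last argument has norm at most $Cc<1$, and there $\nabla\phi_d=g_d$. So, on the compact set where $|v_i|\le2$ and $|Y|\le C$, the function $G_h$ converges smoothly to
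$$G_0=-H_dY+\sigma\kappa_d\,g_d\prod_{i<d}\phi_i .$$
Let $\bar Y_d=\sigma\kappa_dH_d^{-1}g_d\prod_{i<d}\phi_i$. The equation for $Y_d$ then reads
$$Y_d=\bar Y_d+H_d^{-1}(G_h-G_0)(v_{<d},Y_d).$$
Differentiating this identity repeatedly shows that $Y_d\to\bar Y_d$ smoothly.

For $d=1$, this is the claimed equilibrium action. For $i<d$, the derivative of $\epsilon_dY_d$ in $u_i$ is at most $C\epsilon_d/h_i\le Cc$. In the original coordinates the best response is therefore $(L+Cc)$-Lipschitz, which proves (A3).

*Passing to player $d-1$.* Let $u_{\ge d}$ be the equilibrium continuation after $u_{<d}$. Its component $u_e$ equals $\epsilon_e$ times a composition of $Y_d,\dots,Y_e$, with inner factors $\epsilon_i/h_i\le1$. That composition has bounded derivatives of every order in $v_{<d}$. Since $\epsilon_e=o(\epsilon_d)$ for $e>d$, we obtain
$$u_{\ge d}/\epsilon_d\to(\bar Y_d,0,\dots,0)\quad\text{smoothly}.$$
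Player $d-1$'s reward is unperturbed, so
$$P_{d-1}=\int_0^1\big\langle\nabla_{\ge d}\,\mu^0_{d-1}(u_{<d},\theta u_{\ge d}),\ u_{\ge d}/\epsilon_d\big\rangle\,d\theta\ \longrightarrow\ \langle g_d,\bar Y_d\rangle=\sigma\kappa_{d-1}\prod_{i<d}\phi_i ,$$
again smoothly. If $|v_i|>2$ for some $i<d$, the whole subgame is unperturbed and $P_{d-1}=0$. This is (9) for $d-1$. ∎

### B.2 Proof for Theorem 2

Let $\mathbb P_\pm$ be the laws of the first $T$ rounds in the two games. Let $\mathcal R_d^\pm$ be the regrets and $x_1^\pm$ the leader's equilibrium actions. Only player $D$'s rewards differ, so the chain rule gives
$$\mathrm{KL}:=\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=2\sum_{t\le T}\mathbb E_+\,\pi(u^t)^2 .$$
For each $d$ we have $|\pi(u)|\le Ch^\beta\min\{1,|u_d|/h_d\}$. By Lemma 3, $|u^t_d|\le\Delta_d(x^t)+Ch^{s_d}$ in the game $\mu^+$. Using these bounds for $d=1$ and $d=D$ gives
$$\mathrm{KL}\le Ch^{2\beta}\min\Big\{T,\ \ \frac{\mathcal R_1^++Th^{2s_1}}{h^{2w_1}},\ \ \frac{\mathcal R_D^++Th^{2\beta-2}}{h^{2}}\Big\}. \tag{10}$$

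The Bretagnolle–Huber inequality states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Let $y$ be any point computed from the history, and let $E$ be the event that $y$ is closer to $x_1^-$ than to $x_1^+$. By Lemma 3, there is $c'>0$ such that
$$\mathbb E_+|y-x_1^+|^2+\mathbb E_-|y-x_1^-|^2\ \ge\ \tfrac18|x_1^+-x_1^-|^2e^{-\mathrm{KL}}\ \ge\ c'h^{2s_1}e^{-\mathrm{KL}}. \tag{11}$$
Taking $y=x_1^t$ and summing over $t$ gives
$$\mathcal R_1^++\mathcal R_1^-\ge\tfrac\lambda2c'\,Th^{2s_1}e^{-\mathrm{KL}}. \tag{12}$$

For the regret bound, take $h=T^{-1/(2\gamma)}$, so that $Th^{2s_1}=T^{1-\alpha}$. If $\mathcal R_1^+>T^{1-\alpha}$, we are done. Otherwise the second term of (10) gives $\mathrm{KL}\le CTh^{2\gamma}=C$, and (12) applies.

For the estimation bound, take $h=T^{-1/(2\beta)}$. The first term of (10) gives $\mathrm{KL}\le C$, and (11) applies with $y=\hat x_1$. ∎

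## Appendix C: Proofs for Section 6

### C.1 Proof for Theorem 3

Summing (7) over $t$ bounds $\mathcal R_1$. For $e=D$, the bound (6) is $C(N^{-\rho}+N^{\rho-1})$. This is at most $Ct^{\rho-1}$ because $\rho\ge1/2$, and summing it bounds $\mathcal R_D$.

For the converse, take $h=T^{-\rho/(2\beta-2)}$. Then $Th^{2\beta-2}=T^{1-\rho}\le T^\rho$, so the third term of (10) is $O(1)$. Now (12) gives the claim. ∎

### C.2 Proof for Theorem 4

*Upper bound.* Make two changes to Algorithm 1. Use $n_i=\lceil4^{(\beta-1)i}\rceil$. Let player $D$ form $\hat g$ by averaging $n_i$ observed gradients in its own action at $y$. We check the three parts of Lemma 2.

- The duration in (a) becomes $C4^{(\beta-1)j}$.
- Player $D$'s evaluations have error $C_q2^{-i(\beta-1)}$, which suffices for (4). Its gradients satisfy (5), since $s_D=\beta-1$. For $d<D$, (3) still holds because $s_{d+1}\le\beta-1$. So (b) is unchanged.
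- We have $w_1\le w_e$ for all $e$, and $w_1\le w_{D-1}\le(\beta-1)/2$. The proof of (c) therefore bounds every player's cost by $C4^{j(\beta-1-w_1)}$.

The first two points give the sample complexity. In Algorithm 2, take $j_k=\lfloor k/(2\gamma-2)\rfloor-j_0$. The search fits in its epoch because $\gamma\ge\beta$. With $J\asymp N^{1/(\gamma-1)}$, the bound (6) becomes
$$C\big(J^{-s_1}+J^{\beta-1-w_1}/N\big)\le Ct^{-s_1/(\gamma-1)} .$$

*Lower bound.* Use the games of Lemma 3. Since $D\ge2$, every term of $\nabla\pi$ keeps an undifferentiated factor $\phi_i$. Therefore $|\pi|+|\nabla\pi|\le Ch^{\beta-1}\min\{1,|u|/h\}$.

Put $S=\sum_t\mathbb E_+|x^t-x^{se}|^2$. The equilibrium of $\mu^+$ is within $Ch^{s_1}$ of the base equilibrium, so
$$\mathrm{KL}\le Ch^{2\beta-2}\min\big\{T,\ h^{-2}(S+Th^{2s_1})\big\}.$$

Take $h=T^{-1/(2\gamma-2)}$. If $S>Th^{2s_1}$, the first claim holds. Otherwise $\mathrm{KL}\le CTh^{2\gamma-2}=C$, by the first term when $s_1\le1$ and by the second when $s_1>1$. Summing (11) with $y=x_1^t$ then proves the first claim.

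For the second claim, take $h=T^{-1/(2\beta-2)}$, so that $\mathrm{KL}\le C$, and apply (11) with $y=\hat x_1$. ∎
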